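# Receiver Noise Can Drive First-Order Federated Meta-Learning Uphill

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-the-air federated meta-learning trains a shared initialization from noisy analog sums of client messages. Dropping the Hessian from these messages saves computation, and it has been suggested that it also reduces sensitivity to channel noise. The usual non-convex guarantees control gradient norms and do not say whether the loss stays bounded. We show that it need not. We construct a smooth coercive loss with one stationary point, shared by all clients, on which the first-order method converges without receiver noise. With Gaussian receiver noise its loss grows linearly, almost surely, while second-order MAML remains stable. We also determine the worst-case growth per round. For small outer stepsize $\beta$, it is $\Theta\big((\alpha L)^4(\beta\mu_h\sigma^2+L\beta^2d\sigma_g^2)\big)$, where $\alpha$ is the inner stepsize, $L$ the smoothness constant, $d$ the dimension, $\mu_h$ the mean channel gain, $\sigma^2$ the heterogeneity and $\sigma_g^2$ the noise variance. A warm-started message removes this leading term and needs half as many gradient evaluations.

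## Introduction

Personalized federated learning can be posed as the search for an initialization that performs well after each client takes one gradient step (Finn, Abbeel, and Levine 2017; Fallah, Mokhtari, and Ozdaglar 2020b). In wireless networks, the client updates can be aggregated by over-the-air (OTA) computation, at the price of fading and receiver noise (Wen, Xing, and Simeone 2024).

Li, Chen, and Yang combine OTA aggregation with first-order MAML and bound the average squared meta-gradient. In their experiments the first-order method beats the second-order one. They suggest that the second-order method is more sensitive to channel noise, and leave the matter open. This leads to a question that gradient bounds cannot answer: *can the first-order update turn zero-mean receiver noise into a sustained increase of the loss, and how fast?*

Earlier analyses measure the cost of dropping the Hessian by a stationarity floor. For the squared meta-gradient, this floor is $O(\alpha^2L^2\sigma^2)$ (Fallah, Mokhtari, and Ozdaglar 2020a). The closest work to ours, by Mishchenko, Hanzely, and Richtárik (2023), obtains $O(\alpha^4L^4\sigma^2)$ for the gradient of the averaged Moreau envelope. Both floors vanish for identical clients, which suggests that the approximation is then harmless.

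Some related effects are known. Federated update fields need not be gradients (Charles and Rush 2022). State-dependent noise can make SGD prefer a non-global minimum (Azizian et al. 2024). Discretized Langevin dynamics can be transient when gradients grow superlinearly (Roberts and Tweedie 1996), whereas our gradients are bounded. In physics, a periodic temperature profile can drive a particle against a load (Büttiker 1987; Reimann 2002), and our examples borrow this ratchet mechanism.

We show that first-order MAML creates such a ratchet from isotropic noise, even with identical clients and no spurious stationary points. We then prove a matching upper bound for general non-convex heterogeneous clients. To our knowledge, both results are new. The upper bound is related to free-energy analyses of Langevin algorithms (Balasubramanian et al. 2022) and to discretization bounds without Hessian smoothness, which Pedrotti and Whalley (2026) prove for strongly convex potentials. It uses the auxiliary-process technique of Altschuler and Chewi (2024), with the restricted Gaussian kernel of Lee, Shen, and Tian (2021) as the reference chain.

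## System model

There are $N$ clients with losses $f_n:\mathbb R^d\to\mathbb R$ and average loss $f$. The meta-objective is

$$F(w)=\frac1N\sum_{n=1}^NF_n(w),\qquad F_n(w)=f_n\big(w-\alpha\nabla f_n(w)\big).\tag{1}$$

In round $t$, client $n$ transmits a message $m_n^t$. Starting from a deterministic $w^0$, the server performs the update

$$w^{t+1}=w^t-\beta\Big(\frac1N\sum_{n=1}^Nh_{n,t}m_n^t+\xi_t\Big).\tag{2}$$

The gains $h_{n,t}$ are i.i.d. over clients and rounds, with mean $\mu_h>0$ and variance $\sigma_h^2$. The noise vectors $\xi_t\sim\mathcal N(0,\sigma_g^2I)$, with $\sigma_g>0$, are independent of each other and of the gains. We write

$$\kappa=\alpha L,\quad \eta=\beta\mu_h,\quad \nu=\frac{\sigma_h^2}{N\mu_h^2},\quad \tau=\frac{\beta\sigma_g^2}{2\mu_h},\quad \theta=\eta L(1+\nu).$$

Thus $\eta$ is the effective stepsize. The noise variance per coordinate and round is $2\eta\tau$, so $\tau$ acts as a temperature.

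## Model training procedure

We compare three choices of message in (2).

*1) First-order (FO).* This is the algorithm of Li, Chen, and Yang:
$$m_n^t=\nabla f_n\big(w^t-\alpha\nabla f_n(w^t)\big).$$

*2) Second-order (SO).* The client sends the exact meta-gradient:
$$m_n^t=\big(I-\alpha\nabla^2f_n(w^t)\big)\nabla f_n\big(w^t-\alpha\nabla f_n(w^t)\big).$$

*3) Warm-started (WS).* The client uses its previous message for the inner step, as in Popov's (1980) variant of the extragradient method:
$$m_n^t=\nabla f_n\big(w^t-\alpha m_n^{t-1}\big),\qquad m_n^{-1}=0.$$

WS needs one gradient evaluation per round, and FO needs two.

## Convergence analysis

We work under the following assumptions.

**Assumption 1.** *Each $\nabla f_n$ is $L$-Lipschitz, and $0<\kappa\le1/4$.*

**Assumption 2.** *Each $\nabla f_n$ is bounded, and $\inf F>-\infty$.*

**Assumption 3.** *For all $w$, $\frac1N\sum_n\|\nabla f_n(w)-\nabla f(w)\|^2\le\sigma^2$.*

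Li, Chen, and Yang state the dissimilarity condition for function values, but their proof applies it to gradients, as we do.

Below, $c$ and $C$ are positive absolute constants that may change from line to line. Primed constants and $O(1)$ terms may depend on the instance and the parameters, but not on time. The gradient bound in Assumption 2 enters only these terms.

**Theorem 1.** *Let $d\ge2$ and $\theta\le c\kappa^2$. There is a coercive $C^\infty$ loss $f$ with exactly one stationary point such that the identical clients $f_n=f$ satisfy Assumptions 1–3 with $\sigma=0$, and the following hold for every $w^0$.*

*(a) Under FO, almost surely*
$$\liminf_{t\to\infty}\frac{F(w^t)}t\ge c\,\kappa^4L\beta^2d\sigma_g^2.$$

*(b) Under FO with $\xi_t$ removed, $w^t$ converges almost surely to the global minimizer.*

*(c) Under SO with $\xi_t$ present, $\sup_T\frac1T\sum_{t<T}\mathbb EF(w^t)<\infty$.*

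The loss in Theorem 1 is scaled to the temperature. If local minima are allowed, one loss works for all small stepsizes.

**Theorem 2.** *Suppose $\mathbb Ee^{a|h_{n,t}|}<\infty$ for some $a>0$, as holds for Rayleigh fading. There are $\beta_0>0$ and a coercive $C^\infty$ loss on $\mathbb R$, shared by all clients and satisfying Assumptions 1–3, with the following property. For every $\beta\in(0,\beta_0]$ and every $w^0$, FO satisfies $\liminf_tF(w^t)/t>0$ almost surely, while SO satisfies $\sup_t\mathbb EF(w^t)<\infty$.*

The next theorem limits the growth on every instance.

**Theorem 3.** *Under Assumptions 1–3 and $\theta\le c$,*

$$\mathbb EF(w^T)\le C\eta\big(\Gamma+\eta^2L^2+\nu\eta L\big)\big(\sigma^2+Ld\tau\big)T+\tau d\log T+O(1).\tag{3}$$

*Here $\Gamma=\kappa^4$ for FO and $\Gamma=\kappa^2\eta L$ for WS. For SO, (3) holds with $\Gamma=0$ if the $f_n$ are $C^2$ and $\nabla F$ is $2L$-Lipschitz.*

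Let $\Lambda$ be the supremum of $\limsup_T\mathbb EF(w^T)/T$ under FO, over all losses satisfying Assumptions 1–3.

**Corollary 1.** *Let $d\ge2$, and let $N\ge5$ or $\sigma=0$. If $\eta L\le c\kappa^2$ and $\nu\eta L\le c\kappa^4$, then, with absolute implied constants,*

$$\Lambda=\Theta\Big((\alpha L)^4\big(\beta\mu_h\sigma^2+L\beta^2d\sigma_g^2\big)\Big).$$

*Proof.* All four statements are proved in the Appendix. □

**Remark 1.** A stationarity bound cannot detect this failure. The loss in Theorem 1 has $\|\nabla F\|^2\le CLd\tau$ everywhere, which is the order of the usual noise floor.

**Remark 2.** The descent lemma charges the receiver noise an amount of order $L\beta^2d\sigma_g^2$ per round. As $\beta\to0$, the worst-case fraction of this charge that accumulates is $\Theta(\kappa^4)$ for FO. For WS, and for SO under the stated smoothness condition, the fraction tends to zero. We do not claim that these two methods are stable on every instance.

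**Remark 3.** FO does have a local advantage. Take a common loss $\frac12\sum_i\lambda_iw_i^2$ with $0<\lambda_i\le L$, and no fading. Each coordinate follows a linear recursion, whose stationary variance is $\tau/(r_i(1-\eta r_i/2))$. Here $r_i=\lambda_i(1-\alpha\lambda_i)$ for FO and $r_i=\lambda_i(1-\alpha\lambda_i)^2$ for SO. Up to a factor $1+O(\eta L)$, the stationary mean of $F$ is therefore $\frac\tau2\sum_i(1-\alpha\lambda_i)$ for FO and $\frac{\tau d}2$ for SO. The suggestion of Li, Chen, and Yang thus holds in a quadratic well, although it fails globally.

## An explicit example

In one dimension with identical clients, the FO message is $F'/(1-\alpha f'')$. Heuristically, FO explores $F$ at the local temperature $\tau(1-\alpha f'')$, which is lower in wells and higher on barriers. On an asymmetric landscape this can produce a net current. We now compute this effect for the profile used in the proofs.

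Fix an even convex $C^\infty$ function $H$ with $H(x)=|x|$ for $|x|\ge1$ and $xH'(x)>0$ for $x\ne0$. For a small inner stepsize $k>0$, set

$$s=\frac{k^2}4,\qquad u(x)=2+\sin x+\tfrac12\sin2x,\qquad \varphi=u+sH.$$

This is a tilted two-harmonic ratchet potential (Reimann 2002). Its FO and SO messages are

$$b_1(x)=\varphi'\big(x-k\varphi'(x)\big),\qquad b_2=(1-k\varphi'')b_1.$$

Put $p=u'=\cos x+\cos2x$. On each half-line $\pm x\ge2$, the function $b_1$ is $2\pi$-periodic, and Taylor's formula gives

$$b_1=\pm s+p-k(p\pm s)p'+\tfrac12k^2p^2p''+O(k^3),$$

with an absolute implied constant. The functions $p$, $p'$ and $pp'$ have mean zero. Since

$$p^2=1+\cos x+\tfrac12\cos2x+\cos3x+\tfrac12\cos4x,$$

the mean of $p^2p''$ is $-3/2$. Hence the mean of $b_1$ is $\pm s-3s+O(k^3)$. This is at most $-s$ for all $k\le k_0$, where $k_0\le 1$ is an absolute constant.

Let $V_1$ be a primitive of $b_1$. Let $V_2(x)=\varphi(x-k\varphi'(x))$, which is a primitive of $b_2$. We have shown that

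$$V_1(x')-V_1(x)\le C-s(x'-x)\quad(x\le x'),\qquad \big|V_2(x)-s|x|\big|\le C.\tag{4}$$

As $x\to+\infty$, the meta-loss $V_2$ rises without bound, while the potential $V_1$ followed by FO falls without bound.

## Conclusion

Dropping the Hessian reduces the effect of receiver noise in a quadratic well, but it can also let that noise drive the loss to infinity. We determined the worst-case rate up to absolute constants for small outer stepsizes, and showed that a warm start removes its leading term. These are worst-case results for constant stepsizes. Outside the range of Corollary 1, which for gains of order one excludes the experimental choice $\beta>\alpha$ of Li, Chen, and Yang, the exact order remains open.

## References

Altschuler, J. M.; and Chewi, S. 2024. Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997.

Azizian, W.; Iutzeler, F.; Malick, J.; and Mertikopoulos, P. 2024. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.

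Bakry, D.; and Émery, M. 1985. Diffusions hypercontractives. *Séminaire de Probabilités XIX*.

Balasubramanian, K.; Chewi, S.; Erdogdu, M. A.; Salim, A.; and Zhang, S. 2022. Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo. *COLT*.

Büttiker, M. 1987. Transport as a consequence of state-dependent diffusion. *Z. Phys. B*, 68.

Charles, Z.; and Rush, K. 2022. Iterated vector fields and conservatism, with applications to federated learning. *ALT*.

Fallah, A.; Mokhtari, A.; and Ozdaglar, A. 2020a. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. *AISTATS*.

Fallah, A.; Mokhtari, A.; and Ozdaglar, A. 2020b. Personalized federated learning with theoretical guarantees: A model-agnostic meta-learning approach. *NeurIPS*.

Finn, C.; Abbeel, P.; and Levine, S. 2017. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*.

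Lee, Y. T.; Shen, R.; and Tian, K. 2021. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.

Li, Z.; Chen, Z.; and Yang, H. H. First-order personalized federated meta-learning via over-the-air computations.

Mishchenko, K.; Hanzely, S.; and Richtárik, P. 2023. Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806.

Otto, F.; and Villani, C. 2000. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173.

Pedrotti, F.; and Whalley, P. A. 2026. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.

Popov, L. D. 1980. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes*, 28.

Reimann, P. 2002. Brownian motors: Noisy transport far from equilibrium. *Phys. Rep.*, 361.

Roberts, G. O.; and Tweedie, R. L. 1996. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 2.

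Wen, H.; Xing, H.; and Simeone, O. 2024. Pre-training and personalized fine-tuning via over-the-air federated meta-learning: Convergence-generalization trade-offs. arXiv:2406.11569.

## Appendix

### Proof of Theorem 1

**The loss.** Fix an even $C^\infty$ function $\omega$ that vanishes near $0$, is nondecreasing on $[0,\infty)$, and equals $1$ for $|y|\ge1$. For an absolute constant $\gamma\in(0,1]$ chosen below, define

$$\phi(x,y)=sH(x)+\gamma sH(y)+\omega(y)u(x).$$

Since $u>0$, we have $\phi\ge\gamma s(|x|+|y|)$, and $y\,\partial_y\phi>0$ for $y\ne0$. Also $\partial_x\phi(x,0)=sH'(x)$. So the origin is the only stationary point.

Choose an absolute $C_0\ge\max\{1,1/(4k_0)\}$ that bounds $\|\nabla^2\phi\|$ for all $s,\gamma\le1$. Set

$$k=\kappa/C_0,\qquad L_0=L/C_0,\qquad \lambda=\eta L_0,\qquad \ell=\sqrt{\tau/L_0},$$

and let

$$f(w)=\tau\sum_{j\le d/2}\phi(w_{2j-1}/\ell,\,w_{2j}/\ell).$$

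For odd $d$, add $\tau sH(w_d/\ell)$. Assumptions 1–3 hold, and $F\ge0$.

Each rescaled block $v=(x,y)$ is a Markov chain

$$v^+=v-\lambda\bar hB_i(v)+\sqrt{2\lambda}\,z.$$

Here $z$ is standard Gaussian, $\bar h$ has mean $1$ and variance $\nu$, and $B_1,B_2$ are the FO and SO messages of $\phi$ with inner stepsize $k$. Both fields are bounded by an absolute constant $A$ that does not depend on $\gamma$. Moreover,

$$B_i(x,y)=\big(b_i(x),\,\gamma s\operatorname{sgn}y\big)\qquad\text{for }|y|\ge2.$$

Write $\mathcal A_i=\Delta-B_i\cdot\nabla$. Suppose the derivatives of $\Psi$ of orders two to four are bounded by absolute constants. Expanding first in $z$ and then in $\lambda\bar hB_i$ gives

$$\big|\mathbb E\Psi(v^+)-\Psi(v)-\lambda\mathcal A_i\Psi(v)\big|\le C\lambda^2(1+\nu)\le\lambda s/4,\tag{5}$$

where the last step uses $\theta\le c\kappa^2$.

**Test functions.** Define $\chi_1,\chi_2$, vanishing at $0$, by

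$$\chi_1'(x)=s\int_{-\infty}^xe^{V_1(x)-V_1(r)}dr,\qquad \chi_2'(x)=s\int_x^{\pm\infty}e^{V_2(x)-V_2(r)}dr\quad(\pm x\ge1).$$

On $[-1,1]$, join the two expressions for $\chi_2'$ by a fixed smooth partition of unity. By (4), $|\chi_i'|\le C$, and $\operatorname{sgn}(x)\chi_2'(x)\ge c$ for $|x|\ge1$. Differentiation gives

$$\chi_1''-b_1\chi_1'=s\ \text{ on }\mathbb R,\qquad \chi_2''-b_2\chi_2'=-s\ \text{ for }|x|\ge1.$$

Differentiating further shows that the first four derivatives of both functions are bounded by absolute constants. In particular, $|\mathcal A_i\chi_i|\le C_1$ on $\mathbb R^2$, with $C_1$ independent of $\gamma$.

Let $\rho(y)$ be smooth, even and convex, equal to $(C_1+A+2)\cosh((A+1)y)$ on $[-2,2]$, and affine on $[3,\infty)$. Now fix $\gamma=1/(4\|\rho'\|_\infty)$. Then

$$\mathcal A_i\rho\ge C_1+A+2\ \text{ for }|y|\le2,\qquad \mathcal A_i\rho\ge-s/4\ \text{ for }|y|\ge2.$$

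**Part (a).** The function $\Psi_1=\chi_1(x)+\rho(y)$ satisfies $\mathcal A_1\Psi_1\ge3s/4$ everywhere. By (5), its conditional expected increment is at least $\lambda s/2$. Since $\Psi_1$ is Lipschitz, its increments have bounded variance, so their martingale part is $o(t)$ almost surely. As $\Psi_1\le C(1+\|v\|)$, we obtain

$$\liminf_t\|v^t\|/t\ge c\lambda s.$$

Each block contributes at least $\tau(\gamma s\|v^t\|-C)$ to $F(w^t)$. Summing over blocks gives $\liminf_tF(w^t)/t\ge cd\tau\lambda s^2$. This is the claimed rate, because $2\eta\tau=\beta^2\sigma_g^2$.

**Part (b).** The FO message is within $\kappa\|\nabla f\|$ of $\nabla f$. Without receiver noise, the descent lemma therefore gives

$$\mathbb E[f(w^{t+1})\mid w^t]\le f(w^t)-\tfrac\eta2\|\nabla f(w^t)\|^2.$$

Almost surely, $f(w^t)$ converges and $\nabla f(w^t)\to0$. By coercivity the iterates are bounded, so they converge to the only stationary point. This point minimizes both $f$ and $F$.

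**Part (c).** For a large $R\ge2$, set

$$\Psi_2=\chi_2(x)-\rho(y)+q(y),\qquad q(y)=\tfrac{sR}4\sqrt{R^2+y^2}.$$

We have $0\le q''\le s/4$ and $|q'|\le s|y|/4$. Also $|q'|\ge sR/8$ for $|y|\ge R$. This gives three bounds:

- If $|y|\le2$, then $\mathcal A_2\Psi_2\le-A-2+s/4+As/2\le-1$.
- If $|y|\ge2$ and $|x|\ge1$, then $\mathcal A_2\Psi_2\le-s+s/4+s/4=-s/2$.
- If $|y|\ge R$, then $\mathcal A_2\Psi_2\le C_1+s/2-\gamma s^2R/8\le-1$ for large $R$.

By (5), the expected increment of $\Psi_2$ is at most $-\lambda s/4$ outside a compact set. The function $\Psi_2$ is Lipschitz. After enlarging $R$ and adding a constant, it also satisfies $\Psi_2\ge c'\|v\|$. Therefore

$$\mathbb E\Psi_2(v^+)^2\le\Psi_2(v)^2-\tfrac{\lambda s}2\Psi_2(v)+C'.$$

Summing over time bounds the time average of $\mathbb E\|v^t\|$. For odd $d$, the same inequality holds for the last rescaled coordinate, with its absolute value in place of $\Psi_2$. Since $F$ is Lipschitz, (c) follows. □

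### Proof of Theorem 2

Keep $k$, $L_0$ and $\lambda$ as above. Let $f(w)=L_0\ell^2\varphi(w/\ell)$, where $\ell$ will now be chosen independently of $\beta$. In the variable $x=w/\ell$, the two algorithms are

$$x^+=x+\lambda Z,\qquad Z=-\bar hb_i(x)+\varsigma z,\qquad \varsigma=\frac{\sigma_g}{\mu_hL_0\ell}.$$

For $\delta=\pm s/2$, let $S_\delta$ be a primitive of $\exp\big(2(V_i(x)+\delta x)/(\lambda\varsigma^2)\big)$. Put $\vartheta=2(b_i(x)+\delta)/\varsigma^2$. Then

$$\frac{\mathbb ES_\delta(x^+)-S_\delta(x)}{\lambda S_\delta'(x)}=\mathbb E\int_0^Z\frac{S_\delta'(x+\lambda r)}{S_\delta'(x)}\,dr.\tag{6}$$

The logarithm of the integrand differs from $\vartheta r$ by at most $C\lambda r^2/\varsigma^2$. Both quantities are bounded in absolute value by $C|r|/\varsigma^2$. Hence (6) differs from $\mathbb E\int_0^Ze^{\vartheta r}dr$ by at most

$$C\lambda\varsigma^{-2}\,\mathbb E\big[|Z|^3e^{C|Z|/\varsigma^2}\big].\tag{7}$$

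For each large $\varsigma$, this expectation is bounded uniformly in $x$. Furthermore,

$$\log\mathbb Ee^{\vartheta Z}=\vartheta\delta+\log\mathbb Ee^{-\vartheta b_i(x)(\bar h-1)}=\vartheta\delta+O(\vartheta^2).$$

So $\mathbb E\int_0^Ze^{\vartheta r}dr\to\delta$ uniformly in $x$ as $\varsigma\to\infty$. When $\vartheta=0$, it equals $\delta$ exactly.

First fix $\ell$ so small that this expectation is within $s/8$ of $\delta$. Then fix $\beta_0$ so that (7) is at most $s/8$ for $\beta\le\beta_0$. For both algorithms and all $x$, we get

$$\operatorname{sgn}(\delta)\big(\mathbb ES_\delta(x^+)-S_\delta(x)\big)\ge\tfrac{\lambda s}4S_\delta'(x).\tag{8}$$

For FO, let $Q(x)=\int_x^\infty S_{s/2}'$. By (4) and the boundedness of $b_1$,

$$c'e^{-C'|x|}\le Q(x)\le C'S_{s/2}'(x).$$

Then (8) gives $\mathbb EQ(x^+)\le(1-c')Q(x)$. By Markov's inequality and the Borel–Cantelli lemma, $Q(x^t)$ decays geometrically almost surely. Thus $|x^t|$, and with it $F(w^t)$, grows at least linearly.

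For SO, let $\Psi(x)=\int_0^xS_{-s/2}'$ for $x\ge0$ and $\Psi(x)=\int_x^0S_{s/2}'$ for $x\le0$. By (4), $c'|x|\le\Psi(x)\le C'|\Psi'(x)|$ on each branch. Apply (8) to the branch containing $x$. A step that crosses the origin has $|x^+|\le\lambda|Z|$, so the error from changing branches is at most $C'e^{C|Z|/\varsigma^2}$, which has bounded expectation. Hence

$$\mathbb E\Psi(x^+)\le(1-c')\Psi(x)+C'.$$

It follows that $\mathbb E|x^t|$ and $\mathbb EF(w^t)$ are bounded. □

### Proof of Theorem 3

The main step is a substitute for the descent lemma. For unit Gaussian noise and smoothness $\epsilon$, it charges $\epsilon^3d$ per step instead of $\epsilon d$.

**Lemma 1.** *Let $V:\mathbb R^d\to\mathbb R$ be Lipschitz with an $\epsilon$-Lipschitz gradient, where $0<\epsilon\le1/4$. For $t\ge1$, let*

$$w_t=x_t+z_t,\qquad x_{t+1}=w_t-\nabla V(w_t)-e_t-\zeta_t.$$

*Suppose that, for a filtration $(\mathcal G_t)$:*

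- *$x_1$ is square-integrable and $\mathcal G_1$-measurable, and $z_t,e_t,\zeta_t$ are $\mathcal G_{t+1}$-measurable;*
- *$z_t$ is standard Gaussian and independent of $\mathcal G_t$;*
- *$\mathbb E[\zeta_t\mid\mathcal G_t]=0$, and $e_t,\zeta_t$ have uniformly bounded second moments.*

*Then $2\,\mathbb EV(w_T)\le d\log T+O(1)+C\sum_{t<T}r_t$, where*

$$r_t=\mathbb E\big[\|e_t\|^2+\epsilon\|\zeta_t\|^2+\epsilon^2\|\nabla V(w_t)\|^2\big]+\epsilon^3d.$$

*Proof.* We may assume $T\ge2$.

**Step 1: a reversible reference chain.** Define the Markov kernel

$$P_y(dv)=\mathcal Z(y)^{-1}e^{-\|v-y\|^2/2-V(v)}dv,$$

where $\mathcal Z(y)$ is the normalizing constant. It is reversible for the possibly infinite measure with density $\pi=e^{-V}\mathcal Z$. Since $V$ is Lipschitz, $c'e^{-2V}\le\pi\le C'e^{-2V}$, and the density of $P_0$ is at most $C'\pi$. By invariance, the chain started at $0$ has density at most $C'e^{-2V}$ at every later time. For $\psi(y)=\exp(2V(y)-\|y\|/T)$, this gives

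$$(P^{T-1}\psi)(0)\le C'T^d.\tag{9}$$

**Step 2: one-step estimates.** We use the following inequalities (Bakry and Émery 1985; Otto and Villani 2000). If $P$ is $m$-strongly log-concave and $\mathcal I=\int\|\nabla\log(dQ/dP)\|^2dQ$, then

$$\mathrm{KL}(Q\|P)\le\frac{\mathcal I}{2m},\qquad W_2^2(Q,P)\le\frac{\mathcal I}{m^2}.$$

They apply to $P_y$ with $m=1/2$. With $z$ standard Gaussian, they yield

$$\mathrm{KL}(P_{y'}\|P_y)\le\|y'-y\|^2,\tag{10}$$

$$W_2^2\big(\mathcal N(x,I),P_y\big)\le4\,\mathbb E\|x-y+\nabla V(x+z)\|^2.\tag{11}$$

Integration by parts shows that $P_y$ has mean $y-g(y)$, where $g(y)=\int\nabla V\,dP_y$. By (11),

$$\|g(y)-\mathbb E\nabla V(x+z)\|\le2\epsilon\|x-y\|+2\epsilon\big(\mathbb E\|\nabla V(x+z)\|^2\big)^{1/2}.\tag{12}$$

Next, take $x$ in (11) to be the solution of $x+\nabla V(x)=y$, which exists by contraction. The right side is then at most $4\epsilon^2d$. The optimal transport map therefore provides $Y(y,z)\sim P_y$ with

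$$\operatorname{Var}\big(Y(y,z)-z\big)\le4\epsilon^2d,\tag{13}$$

where $\operatorname{Var}$ denotes the trace of the covariance.

**Step 3: an auxiliary process that tracks $x_t$.** Set $y_1=0$ and

$$D_t=x_t-y_t,\qquad y_t'=y_t+3\epsilon D_t,\qquad y_{t+1}=Y(y_t',z_t).$$

Then $x_t-y_t'=(1-3\epsilon)D_t$, and

$$D_{t+1}=(1-3\epsilon)D_t+(y_t'+z_t-y_{t+1})-\nabla V(w_t)-e_t-\zeta_t.$$

Write $\mathbb E_t$ for expectation given $\mathcal G_t$. By (12) and $(1-3\epsilon)(1+2\epsilon)\le1-\epsilon$,

$$\|\mathbb E_tD_{t+1}\|\le(1-\epsilon)\|D_t\|+2\epsilon\big(\mathbb E_t\|\nabla V(w_t)\|^2\big)^{1/2}+\big(\mathbb E_t\|e_t\|^2\big)^{1/2}.$$

The conditional variance of $\nabla V(w_t)$ is at most $\epsilon^2d$. With (13), the conditional variance of $D_{t+1}$ is thus at most

$$4\big(5\epsilon^2d+\mathbb E_t\|e_t\|^2+\mathbb E_t\|\zeta_t\|^2\big).$$

Using $((1-\epsilon)a+b)^2\le(1-\epsilon)a^2+b^2/\epsilon$, we obtain

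$$\mathbb E\|D_{t+1}\|^2\le(1-\epsilon)\mathbb E\|D_t\|^2+Cr_t/\epsilon.$$

The $r_t$ are bounded, so

$$\sup_t\mathbb E\|D_t\|^2<\infty,\qquad \epsilon^2\sum_{t<T}\mathbb E\|D_t\|^2\le O(1)+C\sum_{t<T}r_t.\tag{14}$$

**Step 4: change of measure.** The Gibbs variational inequality states that $\int\log\Phi\,dQ\le\log\int\Phi\,dP+\mathrm{KL}(Q\|P)$ for positive $\Phi$. Together with (10), it gives

$$\mathbb E_t\log(P^{T-t-1}\psi)(y_{t+1})\le\log(P^{T-t}\psi)(y_t)+9\epsilon^2\|D_t\|^2.$$

These logarithms grow at most linearly in $y$, so they are integrable. Summing over $t$ and using (9) and (14),

$$2\,\mathbb EV(y_T)-\frac{\mathbb E\|y_T\|}T\le d\log T+O(1)+C\sum_{t<T}r_t.$$

Finally, $\mathbb E\|x_T\|\le C'T$. By (14), we then have $\mathbb E\|y_T\|\le C'T$ and $\mathbb E\|w_T-y_T\|\le C'$. Since $V$ is Lipschitz, the lemma follows. □

**Choice of potential.** For FO and WS we follow Mishchenko, Hanzely, and Richtárik (2023) and use the Moreau envelopes

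$$U_n(w)=\min_v\Big\{f_n(v)+\frac{\|v-w\|^2}{2\alpha}\Big\},\qquad U=\frac1N\sum_nU_n.$$

The gradient $a_n=\nabla U_n(w)$ solves $a_n=\nabla f_n(w-\alpha a_n)$. It is therefore bounded and $2L$-Lipschitz in $w$, and $\|a_n-\nabla f_n(w)\|\le\kappa\|a_n\|$. Smoothness and $\kappa\le1/4$ give

$$F_n\le f_n-\alpha\big(1-\tfrac\kappa2\big)\|\nabla f_n\|^2\le f_n-\frac{\alpha}{2(1-\kappa)}\|\nabla f_n\|^2\le U_n.$$

So $F\le U$, and $U$ is bounded below. Let $a^2=\frac1N\sum_n\|a_n\|^2$. The standard deviation of the $a_n$ across clients is at most $\sigma+\kappa a$. Hence $a\le\|\nabla U\|+\sigma+\kappa a$, which implies

$$a^2\le4\big(\|\nabla U\|^2+\sigma^2\big).\tag{15}$$

For SO take $U_n=F_n$ and $a_n=\nabla F_n$. Then $\|a_n-\nabla f_n\|\le\kappa(2+\kappa)\|\nabla f_n\|\le\frac9{16}\|\nabla f_n\|$. The root mean square $b$ of the $\|\nabla f_n\|$ satisfies $b\le\|\nabla F\|+\sigma+\frac9{16}b$. So (15) holds with $C$ in place of $4$.

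**Message errors.** Write $a_n^t=\nabla U_n(w^t)$, and define

$$\mathsf A=\sum_{t<T}\frac1N\sum_n\mathbb E\|a_n^t\|^2,\qquad \mathsf E=\sum_{t<T}\frac1N\sum_n\mathbb E\|m_n^t-a_n^t\|^2.$$

The update (2) gives

$$\sum_{t<T}\mathbb E\|w^{t+1}-w^t\|^2\le2\eta^2(1+\nu)(\mathsf A+\mathsf E)+2\eta\tau dT.\tag{16}$$

For SO, $\mathsf E=0$. For FO, $\|m_n^t-a_n^t\|\le\kappa^2\|a_n^t\|$, so $\mathsf E\le\kappa^4\mathsf A$. For WS,

$$\|m_n^t-a_n^t\|\le\kappa\|m_n^{t-1}-a_n^{t-1}\|+2\kappa L\|w^t-w^{t-1}\|.$$

Squaring, summing, and using (16) with $\theta\le c$ gives

$$\mathsf E\le C\kappa^2\eta L(\theta\mathsf A+Ld\tau T)+O(1).$$

Put $\Sigma=\sigma^2+Ld\tau$ and $\bar m^t=\frac1N\sum_nm_n^t$. Sum the descent lemma for $U$ over $t$, using (15), (16) and

$$2\langle\nabla U,\bar m^t\rangle\ge\|\nabla U\|^2-\|\bar m^t-\nabla U\|^2.$$

Since $U$ is bounded below, we obtain in all three cases

$$\mathsf A\le4\mathsf E+C\theta(\mathsf A+\mathsf E)+C\Sigma T+O(1).$$

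For $\theta\le c$, the bounds on $\mathsf E$ now imply

$$\mathsf A\le C\Sigma T+O(1),\qquad \mathsf E\le C\Gamma\Sigma T+O(1).\tag{17}$$

**Applying the lemma.** Take $w_t=w^t/(\beta\sigma_g)$, $z_t=-\xi_{t-1}/\sigma_g$, $V(x)=U(\beta\sigma_gx)/(2\tau)$ and $\epsilon=2\eta L$. Set

$$e_t=\frac{\eta}{\beta\sigma_g}\big(\bar m^t-\nabla U(w^t)\big),\qquad \zeta_t=\frac{\eta}{\beta\sigma_gN}\sum_n\Big(\frac{h_{n,t}}{\mu_h}-1\Big)m_n^t.$$

Let $\mathcal G_t$ be generated by the gains through round $t-1$ and the noise through round $t-2$. The hypotheses of Lemma 1 hold by Assumption 2. Multiplying its conclusion by $\tau$ gives

$$\mathbb EU(w^T)\le\tau d\log T+O(1)+C\eta\big[\mathsf E+\nu\eta L(\mathsf A+\mathsf E)+\eta^2L^2(\mathsf A+Ld\tau T)\big].$$

Substituting (17) and using $F\le U$ proves (3). □

### Proof of Corollary 1

Theorem 3 gives the upper bound. Theorem 1(a) and Fatou's lemma give $\Lambda\ge c\kappa^4L\beta^2d\sigma_g^2$. It remains to show that $\Lambda\ge c\eta\kappa^4\sigma^2$ when $N\ge5$ and $\sigma>0$.

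Let $j=\lfloor N/5\rfloor$, $a=\sigma/5$ and $\ell=2\alpha a/\pi$. All losses will depend only on the first coordinate $x$. For each $i\in\{0,1,2,3\}$, give $j$ clients the derivative

$$f_n'(x)=a+L\ell\sin\vartheta_i,\qquad \vartheta_i=x/\ell+i\pi/2.$$

Give each remaining client the derivative

$$f_n'(x)=\frac j{N-4j}\Big(-4a+\tfrac12\kappa L\ell\tanh(x/\ell)\Big).$$

All these derivatives are $L$-Lipschitz and bounded by $\sigma$. Their average is $v\tanh(x/\ell)$, where $v=j\kappa L\ell/(2N)\ge c\kappa^2\sigma$. Thus $F\ge v|x|-C'$, and Assumptions 1–3 hold.

A client in group $i$ sends $a-L\ell\cos(\vartheta_i-\kappa\sin\vartheta_i)$. One message from each of the four groups gives the sum

$$4a-2L\ell\big[\sin\vartheta_0\sin(\kappa\sin\vartheta_0)+\cos\vartheta_0\sin(\kappa\cos\vartheta_0)\big]\le4a-\kappa L\ell,$$

because $r\sin(\kappa r)\ge\kappa r^2/2$ for $|r|\le1$. The average of all messages is therefore at most $-v$ everywhere. Hence $\mathbb Ex^T\le x^0-\eta vT$, and

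$$\mathbb EF(w^T)\ge\eta v^2T-O(1)\ge c\eta\kappa^4\sigma^2T-O(1).$$

The larger of the two lower bounds is at least half their sum, which completes the proof. □
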